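\documentclass[final]{siamltex}
\usepackage{amsmath,amsfonts}
\usepackage{algorithmic,algorithm}

\newtheorem{remark}[theorem]{Remark}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\sz}{\operatorname{sz}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}

\title{A randomized, componentwise mixed stable eigenvalue algorithm of nearly linear cost for unsymmetric quasiseparable matrices of fixed order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The dqds algorithm computes the eigenvalues of a positive definite tridiagonal matrix as accurately as its bidiagonal factors determine them. It has been extended to unsymmetric Hessenberg quasiseparable matrices, but its accuracy guarantee has not. We obtain such a guarantee, by a different algorithm, for every complex quasiseparable matrix. With probability at least $1-\varphi$, the computed numbers approximate with relative error $\eps$ all eigenvalues of one matrix whose generators differ from the given ones by relative amounts at most $\eps$, entry by entry. Nothing is assumed about symmetry, signs, scaling or separation of eigenvalues. For fixed order, size $n$ and $B$-bit floating point data, the cost is $n\,(B+\log(n/(\eps\varphi)))^{\OO(1)}$ bit operations. The dependence on the order is polynomial for Hessenberg matrices and exponential in general. The result covers companion and comrade matrices and extends to sparse pencils of bounded treewidth. For a product of a fixed number of nonnegative bidiagonal matrices it gives all eigenvalues to high relative accuracy in nearly linear time.
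\end{abstract}

\begin{keywords}
quasiseparable matrix, unsymmetric eigenvalue problem, relative accuracy, componentwise stability, bit complexity, comrade matrix
\end{keywords}

\begin{AMS}
15A18, 65F15, 65H04, 65Y20
\end{AMS}

\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{COMPONENTWISE STABLE EIGENVALUE ALGORITHM}{COMPONENTWISE STABLE EIGENVALUE ALGORITHM}

\section{Introduction}\label{sec:intro}
An $n\times n$ quasiseparable matrix of fixed order is described by $\OO(n)$ numbers, its generators. Banded, companion and comrade matrices are of this kind. An eigensolver that works on the generators should be fast, and it should deliver the accuracy that the generators contain. The second demand is much stronger than normwise backward stability. For example, the zeros of $\prod_{j=1}^n(z-0.6^j)$ are insensitive to small relative changes of the coefficients, yet a normwise error bound for the companion matrix says nothing about the smallest of them unless the number of digits grows at least linearly with $n$.

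Three families of methods are relevant.
\begin{itemize}
\item[\textbf{QR:}] Structured QR algorithms for companion \cite{AMRVW18} and colleague \cite{SR21} matrices take $\OO(n)$ operations per iteration, and their backward errors are small relative to the norm of the coefficient vector. For dense unsymmetric matrices, shifted QR and spectral bisection now have complete finite precision analyses \cite{BGS22,BGKS23}; see also \cite{C26}. There the backward error is a dense matrix of small norm.
\item[\textbf{LR:}] In the positive definite tridiagonal case the dqds algorithm \cite{FP94} attains the high relative accuracy identified in \cite{DK90}. Subtraction-free reductions carry this over to totally nonnegative matrices \cite{K05,HX25}. Without positivity a single dqds transform is still mixed stable, but the eigenvalues it eventually produces need not be accurate \cite{FP12}. Methods of qd type for quasiseparable matrices are developed in \cite{BBD11,Z12}. All these methods take at least quadratic time for the whole spectrum.
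\item[\textbf{DC:}] Divide and conquer combined with fast summation finds the eigenvalues of a symmetric tridiagonal matrix in nearly linear time, with small absolute error \cite{GE95,CR13,S24}.
\end{itemize}
For polynomials in the monomial basis, Imbach and Moroz \cite{IM23} compute the well conditioned zeros to relative accuracy in nearly linear time.

Zhlobich \cite{Z12} extended dqds to Hessenberg quasiseparable matrices and found it much more accurate than QR on examples such as the one above. He pointed out that he knew of no algorithm with proved relative accuracy in the unsymmetric case, not even for tridiagonal matrices. The sensitivity of eigenvalues to relative changes of generators was later studied in \cite{DP16}. The question is whether a fast algorithm can always attain the accuracy that this sensitivity permits.

We show that it can, and in nearly linear time. Given the generators of $A$ as $B$-bit floating point numbers, our algorithm returns $\widetilde\lambda_1,\dots,\widetilde\lambda_n$ such that, with probability at least $1-\varphi$,
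\begin{equation}\label{eq:goal}
|\widetilde\lambda_j-\lambda_j(\widehat A)|\le\eps\,|\lambda_j(\widehat A)|,\qquad j=1,\dots,n.
\end{equation}
The matrix $\widehat A$ is the same for all $j$, and its eigenvalues are counted with algebraic multiplicity. It arises from $A$ by multiplying the entries of the generators by real numbers in $[1-\eps,1+\eps]$. With $\ell=B+\log_2(n/(\eps\varphi))$, the results are as follows.
\begin{itemize}
\item For quasiseparable matrices of fixed order, \eqref{eq:goal} costs $n\,\ell^{\OO(1)}$ bit operations.
\item For Hessenberg quasiseparable matrices of any order $r$, given by their own generators or by those of their LU factors, the cost is $n\,(r\ell)^{\OO(1)}$.
\item The eigenvalues and singular values of a product of a fixed number of nonnegative bidiagonal matrices are found with relative error $\eps$ at cost $n\,\ell^{\OO(1)}$.
\item The entrywise analogue of \eqref{eq:goal} holds for sparse pencils given with a tree decomposition of width $t$, at cost $n\,2^{\OO(t)}\ell^{\OO(1)}$.
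\end{itemize}

The guarantee \eqref{eq:goal} is of mixed type, and this cannot be avoided \cite{MV15}. Indeed, two short floating point numbers close to $\pm1$ cannot have a tiny nonzero sum, so they are not the exact zeros of any small relative perturbation of $z^2+\eta z-1$ when $\eta\ne0$ is tiny.

The result has limitations. The algorithm is of Monte Carlo type, computes no eigenvectors, and uses a working precision polynomial in $\ell$ and the order. Its cost is exponential in the smaller of the two orders of quasiseparability. The powers of $\ell$ are large and we make no claim of practical speed. We prove nothing about the dqds iteration itself.

The method rests on three observations. First, the characteristic polynomial is a product of small transfer matrices, and a random relative perturbation of the generators attaches different random monomials to the terms of every sum in this product. Severe cancellation at any given point is then unlikely. Second, a polynomial stored through its zeros can be evaluated quickly and with small relative error, whatever the range of its values. Third, such polynomials can be added in nearly linear time, because all zeros of a polynomial can be recovered from nearly linearly many values of its modulus.

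Several ingredients are borrowed. Transfer recurrences for Hessenberg quasiseparable matrices are classified in \cite{BEGOZ11}. Regularization by a random perturbation is the principle of \cite{BGKS23}, and the affine dependence of a determinant on each entry is used in \cite{CC15} to bound smoothed componentwise condition numbers. Our evaluation routine is a tree code \cite{BH86,GR87}. Our root-finder is a form of Weyl's subdivision method \cite{W24}; other versions that use only evaluations have been developed by Pan \cite{P18}.

Section \ref{sec:qs} defines the perturbations and derives the transfer product. Section \ref{sec:factored} treats polynomials in factored form, and Section \ref{sec:zeros} gives the root-finder. The main result, Theorem \ref{thm:main}, is proved in Section \ref{sec:dc}. Section \ref{sec:special} specializes it to tridiagonal, companion, comrade and totally nonnegative matrices. Section \ref{sec:sparse} extends it to sparse pencils.

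\section{Quasiseparable matrices}\label{sec:qs}
A \emph{$B$-bit floating point number} is a complex number whose real and imaginary parts have the form $i\cdot2^j$ with integers $i,j$ of at most $B$ bits. Thus the exponents may be as large as $2^B$. We count bit operations on a random access machine. A uniformly distributed real number is an infinite string of random bits, of which an algorithm reads only as many as its precision requires. Throughout, $0<\eps,\varphi\le1/2$. Constants in $\OO(\cdot)$ are absolute unless a parameter is said to be fixed.

We use the generator representation of \cite{EG99}.

\begin{definition}[Quasiseparable matrix]
Generators of orders $(r^l,r^u)$ of a matrix $A\in\mathbb{C}^{n\times n}$ are scalars $d_k$, rows $p_k,g_k$, columns $q_k,h_k$ and square matrices $a_k,b_k$ such that
\[
A_{ij}=\begin{cases}
p_ia_{i-1}\cdots a_{j+1}q_j,&i>j,\\
d_i,&i=j,\\
g_ib_{i+1}\cdots b_{j-1}h_j,&i<j.
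\end{cases}
\]
Here $p_k,a_k,q_k$ have dimension $r^l$, and $g_k,b_k,h_k$ have dimension $r^u$.
\end{definition}

\begin{definition}[Perturbation of generators]\label{def:pert}
An $\eps$-perturbation multiplies each row of every matrix $[\,q_k\ \ a_k\,]$ and each row of every matrix $[\,h_k\ \ b_k\,]$ by its own real number from $[1-\eps,1+\eps]$. We call these numbers weights.
\end{definition}

\begin{remark}
Such a perturbation changes every entry of a generator by a relative amount at most $\eps$. It preserves zeros and signs and leaves $d_k,p_k,g_k$ unchanged.
\end{remark}

Algorithms of qd type store a matrix as a product, so we allow
\begin{equation}\label{eq:product}
A=A^{(1)}A^{(2)}\cdots A^{(f)},
\end{equation}
where each factor is given by generators. An $\eps$-perturbation of $A$ is a product of $\eps$-perturbations of the factors. From now on $r^l$ and $r^u$ are the sums of the lower and of the upper orders of the factors, and
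\[
r=r^l+r^u,\qquad m=\min\{r^l,r^u\}.
\]
For $w\in\mathbb{R}^r$ and $S\subset\{1,\dots,r\}$ we write $w^S=\prod_{i\in S}w_i$.

\begin{theorem}\label{thm:transfer}
Let $\widehat A$ be an $\eps$-perturbation of \eqref{eq:product}. For $1\le k<n$ let $w^{(k)}\in\mathbb{R}^r$ collect the weights of the rows of $[\,q_k\ \ a_k\,]$ and $[\,h_{k+1}\ \ b_{k+1}\,]$ in all factors. Then
\begin{equation}\label{eq:transfer}
\det(zI-\widehat A)=T_1(z)\,\Delta(w^{(1)})\,T_2(z)\cdots\Delta(w^{(n-1)})\,T_n(z),
\end{equation}
where $T_1$ is a row, $T_n$ is a column, and the following hold.
\begin{enumerate}
\item[(i)] $\Delta(w)$ is diagonal with entries $w^S$, where $S$ runs through $\binom rm$ distinct sets.
\item[(ii)] The matrices $T_k$ do not depend on the weights. Each entry of $T_k$ has degree at most one in $z$ and is, up to sign, a determinant of order at most $f+2m$. The entries of this determinant are $0$, $1$, $z$, $z-d_k$, or negatives of entries of generators.
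\end{enumerate}
\end{theorem}
\begin{proof}
A single quasiseparable matrix acts on a vector $u$ by
\begin{equation}\label{eq:states}
\begin{gathered}
(Au)_k=p_kx_{k-1}+d_ku_k+g_ky_k,\\
x_k=a_kx_{k-1}+q_ku_k,\qquad y_{k-1}=b_ky_k+h_ku_k,
\end{gathered}
\end{equation}
with states $x_k,y_k$ for $1\le k<n$ and with $x_0=0$, $y_n=0$. Consider the system
\[
zu^{(1)}=A^{(1)}u^{(2)},\qquad u^{(i)}=A^{(i)}u^{(i+1)}\quad(2\le i\le f),\qquad u^{(f+1)}\equiv u^{(1)}.
\]
Write each right-hand side by means of \eqref{eq:states}, with separate states for each factor. Let $u_k$, $x_k$, $y_k$ now denote the unknowns with index $k$ from all factors together. They have $f$, $r^l$ and $r^u$ components.

Move all terms to the left and list each equation in the position of its left-hand unknown. The matrix of the system is $E+G(z)$, where $E$ is diagonal, with ones at the states and zeros elsewhere. Its principal submatrix on the states is a direct sum of unit triangular matrices. Eliminating first the states and then $u^{(2)},\dots,u^{(f)}$ gives $\det(E+G(z))=\det(zI-A)$.

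In $G$, the rows $(y_{k-1},u_k,x_k)$ involve only the columns $(x_{k-1},u_k,y_k)$. Call this block $G_k$. These blocks partition both the rows and the columns of $G$.

The determinant of $E+G$ is the sum of the principal minors of $G$ that contain all the $u_k$. Such a minor is specified by sets $X_k$ and $Y_k$ of components of $x_k$ and $y_k$, which we take to be empty for $k=0,n$. It vanishes unless all its blocks are square, and by induction on $k$ this means $|X_k|=|Y_k|$ for all $k$. Order its rows and columns as $u_1,X_1,Y_1,u_2,X_2,Y_2,\dots$. Exchanging the groups of columns $X_k$ and $Y_k$ costs the sign $(-1)^{|X_k|}$, and after all these exchanges the matrix is block diagonal. Hence $\det(zI-A)=T_1\cdots T_n$ with
\[
T_k\bigl[(X,Y),(X',Y')\bigr]=(-1)^{|X'|}\det G_k\bigl[(Y,u_k,X'),(X,u_k,Y')\bigr].
\]
The number of pairs with $|X|=|Y|$ is $\sum_j\binom{r^l}{j}\binom{r^u}{j}=\binom rm$. The variable $z$ occurs in just one entry of $G_k$.

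Finally, the perturbation multiplies the rows $x_k,y_k$ of $G$ by the components of $w^{(k)}$. So it multiplies the above minor by $\prod_k(w^{(k)})^{X_k\cup Y_k}$, which gives \eqref{eq:transfer}.
\end{proof}

For a Hessenberg matrix $r^l=1$, and the transfer matrices have size $r^u+1$.

\section{Polynomials in factored form}\label{sec:factored}
Relative accuracy in $z$ is absolute accuracy in $\log z$. We therefore put $z=e^{2\pi\zeta}$ and regard $\zeta$ as a point of the cylinder $\mathbb{C}/\ii\mathbb{Z}$, with distance $\dist$. We shall use the elementary bounds
\begin{equation}\label{eq:exp}
|e^{2\pi\zeta}-1|\ge c_0\min\{1,\dist(\zeta,0)\},\qquad |e^{2\pi\zeta}-1|=\OO(|\zeta|)\quad(|\zeta|\le1),
\end{equation}
where $c_0>0$ is an absolute constant.

\begin{definition}[Factored form]
The factored form and the size of a nonzero polynomial are
\[
F(z)=e^{\gamma}z^{\mu}\prod_j\bigl(z-e^{2\pi\xi_j}\bigr),\qquad
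\sz F=|\re\gamma|+2\pi\sum_j|\re\xi_j|.
\]
We call the $\xi_j$ the logarithmic zeros of $F$. A $\delta$-approximation of $F$ has the same $\mu$ and the same number of factors, with $\gamma$ and each $\xi_j$ changed by at most $\delta$.
\end{definition}

Multiplication of factored forms is exact, and $\sz(FG)\le\sz F+\sz G$. The parameters of stored forms are dyadic numbers, of length polynomial in the precision parameter in use.

\subsection{Fast evaluation}
The next lemma is the usual tree code, adapted to the cylinder.

\begin{lemma}\label{lem:eval}
Let $\beta\ge2$, and let $F$ be given in factored form, with degree at most $N\le2^\beta$ and size at most $2^\beta$. After $N\beta^{\OO(1)}$ bit operations of preprocessing, $F(e^{2\pi\zeta})$ can be computed with relative error $2^{-\beta}$ in $\beta^{\OO(1)}$ bit operations at any point with $|\zeta|\le2^\beta$ and $\dist(\zeta,\xi_j)\ge2^{-\beta}$ for all $j$.
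\end{lemma}
\begin{proof}
It is enough to compute $\sum_j\log(e^{2\pi\zeta}-e^{2\pi\xi_j})$ modulo $2\pi\ii$ with error $2^{-\beta-2}$. Tile the cylinder by unit squares and subdivide these dyadically to depth $\beta+\OO(1)$. For each nonempty cell, with centre $c$, store the number $N_c$ of logarithmic zeros in it and the first $\OO(\beta)$ power sums of the numbers $v_j=e^{2\pi(\xi_j-c)}-1$. Store also the prefix sums of the $\xi_j$, sorted by real part.

Let $\zeta$ be given. A zero in a unit square at distance more than $\beta$ from $\zeta$ contributes $2\pi\zeta$ if it lies to the left and $2\pi\xi_j+\pi\ii$ if it lies to the right, with error at most $2e^{-2\pi\beta}$. These contributions are obtained from the prefix sums.

There remain $\OO(\beta)$ unit squares. Call a cell admissible if its side is at most a small constant times $\min\{1,\dist(\zeta,c)\}$. Subdividing until admissible cells are reached visits $\OO(\beta)$ cells, since below a constant depth only $\OO(1)$ cells per level are inadmissible. Nonempty cells of the last level are admissible by the assumption on $\zeta$.

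For an admissible cell put $v=e^{2\pi(\zeta-c)}-1$. By \eqref{eq:exp}, $|v_j|\le|v|/2$ for all its zeros. Its contribution is
\[
N_c\,(2\pi c+\log v)-\sum_{k\ge1}\frac1{kv^k}\sum_jv_j^k,
\]
and $\OO(\beta)$ terms of the series suffice. Since $|v|$ and $1/|v|$ are at most $2^{\OO(\beta)}$, fixed point arithmetic with $\OO(\beta^2)$ bits is accurate enough.
\end{proof}

\subsection{Sums with random weights}
Let $w$ be uniformly distributed in the cube $[1-\eps,1+\eps]^r$, $r\ge1$, and let $S_1,S_2,\dots$ be distinct subsets of $\{1,\dots,r\}$. For $0<t<1$ put
\[
K(t)=\Bigl(\frac{10r}{\eps t}\Bigr)^r.
\]

\begin{lemma}\label{lem:cancel}
For any fixed complex numbers $c_j$, with probability at least $1-t$,
\begin{equation}\label{eq:cancel}
\sum_j|c_jw^{S_j}|\le K(t)\,\Bigl|\sum_jc_jw^{S_j}\Bigr|.
\end{equation}
\end{lemma}
\begin{proof}
Let $s=t/r$. For fixed $c,c'\in\mathbb{C}$ we claim that
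\begin{equation}\label{eq:onevar}
|c+c'w_r|\ge\tfrac14s\eps\max\{|c|,|c'|\}
\end{equation}
with probability at least $1-s$. If $|c|\ge2|c'|$, this always holds, because $w_r\le3/2$. Otherwise its failure confines $w_r$ to an interval of length at most $s\eps$.

Write $\sum_jc_jw^{S_j}=H+H'w_r$, where $H$ and $H'$ do not involve $w_r$. As the sets are distinct, a coefficient of largest modulus is a coefficient of $H$ or of $H'$. Induction on the number of variables and \eqref{eq:onevar} now give $|\sum_jc_jw^{S_j}|\ge(s\eps/4)^r\max_j|c_j|$ with probability at least $1-rs$. The left side of \eqref{eq:cancel} is at most $(5/2)^r\max_j|c_j|$.
\end{proof}

We apply this to sums
\begin{equation}\label{eq:sum}
F=\sum_j\pm\,w^{S_j}G_j
\end{equation}
of at least one and at most $W$ nonzero polynomials $G_j$, of degree at most $N$, that do not depend on $w$.

\begin{lemma}\label{lem:size}
Let $\sz G_j\le\sigma$ for all $j$. With probability at least $1-2t$, inequality \eqref{eq:cancel} holds for the coefficients in \eqref{eq:sum} of the highest and of the lowest power of $z$ that occur in the $G_j$. In that case $F\ne0$, its degree is the largest degree of the $G_j$, its order at $0$ is their smallest order at $0$, and
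\[
\sz F\le5\Lambda,\qquad\Lambda=\sigma+N+r+\log(WK(t)).
\]
\end{lemma}
\begin{proof}
Only the bound on the size needs proof. The moduli of the coefficients of $G_j$ sum to at most $2^Ne^\sigma$, and its first and last nonzero coefficients have modulus at least $e^{-\sigma}$. Since $2^{-r}\le w^S\le2^r$, the moduli of the coefficients of $F$ sum to at most $e^\Lambda$. By \eqref{eq:cancel}, its highest and lowest nonzero coefficients $c_+$ and $c_-$ have modulus at least $e^{-\Lambda}$. Let $\rho_j$ be the nonzero zeros of $F$. Jensen's formula gives
\[
|c_+|\prod_j\max\{1,|\rho_j|\}=|c_-|\prod_j\max\{1,|\rho_j|^{-1}\}\le\max_{|z|=1}|F(z)|\le e^\Lambda.
\]
Hence $\sum_j\bigl|\log|\rho_j|\bigr|\le4\Lambda$ and $\bigl|\log|c_+|\bigr|\le\Lambda$.
\end{proof}

\section{Zeros of a polynomial from values of its modulus}\label{sec:zeros}
In this section $F\ne0$ has degree at most $N$ and size at most $L$, where $N,L\ge1$. It is accessible only through an oracle for
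\[
U(\zeta)=\log|F(e^{2\pi\zeta})|.
\]
We work in the plane, so by zeros we mean all points of the sets $\xi_j+\ii\mathbb{Z}$, with multiplicity. Let $\delta\le1/2$ be a power of two. With a sufficiently large absolute constant $C$, set
\[
\beta=\Bigl\lceil\log_2\frac{CNL}{\delta\varphi}\Bigr\rceil,\qquad M=100\beta^2,\qquad\kappa=\frac{\log2}{3\beta}.
\]
The basic measurement is the mean of $U$ over a randomly rotated regular polygon,
\[
J(c,R)=\frac1M\sum_{j=1}^MU\bigl(c+Re^{\ii\theta+2\pi\ii j/M}\bigr),
\]
where $\theta$ is uniform in $[0,2\pi]$ and is chosen afresh for each measurement.

\begin{algorithm}[H]
\caption{Logarithmic zeros by subdivision.}\label{alg:zeros}
\begin{algorithmic}
\REQUIRE $N,L,\delta,\varphi$ and an oracle for $U$
\STATE Take a square with lower left corner uniform in $[-L-2,-L-1]\times[0,1]$, whose side is the least power of two not below $2L+3$. Ignore all subsquares whose interior misses the strip of height $1$ above its bottom edge.
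\FOR{each level of subdivision, down to side $2^{-\beta}$}
\FOR{each current square, with centre $c$ and side $s$}
\STATE Put $R_i=4se^{\kappa i}$ for $0\le i\le3\beta$, so that $R_{3\beta}=8s$.
\STATE Measure all differences $J(c,R_{i+1})-J(c,R_i)$, in $\OO(\beta)$ independent rounds.
\STATE If some difference exceeds $\kappa/4$, retain the square and pass its four quarters to the next level. Otherwise discard it.
\ENDFOR
\ENDFOR
\STATE Count the zeros in each retained square of side $\delta$ by adding the increments of $\arg F$ along the sides of discarded subsquares that lie on its boundary.
\ENSURE the centres of these squares, repeated according to the counts
\end{algorithmic}
\end{algorithm}

The increments are computed from one more random polygon, of radius $2s$, in each discarded square; see \eqref{eq:dft} below. For the analysis, imagine that all rotations are drawn in advance for all squares of the complete subdivision. They determine a list $Z$ of all points at which the oracle might be called. The algorithm never constructs this list.

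\begin{theorem}\label{thm:zeros}
The list $Z$ does not depend on $F$ and consists of $2^{\OO(\beta)}$ points of modulus $\OO(L)$. Moreover:
\begin{enumerate}
\item[(i)] Each point of $Z$ lies within distance $\rho$ of a given point of the cylinder with probability $\OO(2^\beta\rho)$.
\item[(ii)] For each $F$ the following holds with probability at least $1-\varphi$. If the oracle has error at most $2^{-2\beta}$ on $Z$, then Algorithm \ref{alg:zeros} uses $N\beta^{\OO(1)}$ oracle calls and bit operations, and returns all logarithmic zeros of $F$, with multiplicity, within distance $\delta$.
\end{enumerate}
\end{theorem}
\begin{proof}
There are $\OO(\beta)$ levels, which gives the bound on $|Z|$. Once the initial square is chosen, each point of $Z$ is uniform on a circle of some radius $R\ge2^{-\beta}$. For $\rho\le1$, this circle passes within $\rho$ of $\OO(1+R)$ translates of a given point, and each translate accounts for probability $\OO(\rho/R)$. This proves (i).

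\emph{A discrete Jensen formula.} Fix a square with centre $c$ and side $s$, and let $\nu(R)$ be the number of zeros with $|\xi-c|\le R$. Each set $\xi_j+\ii\mathbb{Z}$ contributes $\OO(1+s)=\OO(L)$ to the following sum, so
\begin{equation}\label{eq:count}
\nu(8s)\le\sum_\xi\min\Bigl\{1,\frac{(8s)^2}{|\xi-c|^2}\Bigr\}<2^\beta.
\end{equation}
We have $e^{2\pi\zeta}-e^{2\pi\xi}=2e^{\pi(\zeta+\xi)}\sinh\pi(\zeta-\xi)$. By the product formula for $\sinh$, the function $U$ is an affine function plus a symmetrically summed series of terms $\log|\zeta-\xi|-\mathrm{const}$, one for each zero. The polygon mean of an affine function is its value at $c$. The polygon mean of $\log|\zeta-\xi|$ is
\[
\frac1M\log\bigl|(\xi-c)^M-R^Me^{\ii M\theta}\bigr|=\log\max\{R,|\xi-c|\}+\frac1M\log\bigl|1-t_\xi^Me^{\ii\psi_\xi}\bigr|,
\]
where $t_\xi\le1$ is the ratio of the smaller of $R$ and $|\xi-c|$ to the larger, and $\psi_\xi$ is uniformly distributed modulo $2\pi$. Therefore
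\begin{equation}\label{eq:jensen}
\begin{gathered}
J(c,R')-J(c,R)=\int_R^{R'}\frac{\nu(y)}y\,dy+\mathcal{E}(R')-\mathcal{E}(R),\\
\mathcal{E}(R)=\frac1M\sum_\xi\log\bigl|1-t_\xi^Me^{\ii\psi_\xi}\bigr|.
\end{gathered}
\end{equation}

We need two estimates for $\mathcal{E}(R)$ when $R\le8s$. Each logarithm in it has mean zero and is at most $\log2$, so its expected modulus is at most $2\log2$. Next, call a zero far if $|\xi-c|\ge e^\kappa R$. By \eqref{eq:count},
\[
\sum_{\xi\ \mathrm{far}}t_\xi^M\le e^{-\kappa(M-2)}\sum_{\xi\ \mathrm{far}}t_\xi^2\le2^{-30\beta}.
\]
So the far zeros contribute at most $2^{-30\beta}$ to $|\mathcal{E}(R)|$, for every rotation.

\emph{Squares far from the zeros are discarded.} If $\nu(16s)=0$, all zeros are far and the integral in \eqref{eq:jensen} vanishes. Every computed difference is then at most $2\cdot2^{-30\beta}+2\cdot2^{-2\beta}<\kappa/4$. Consequently each $\xi_j$ causes $\OO(1)$ squares per level to be retained. This is true also for $s\ge1$, where only one row of squares is examined. In total $\OO(N\beta)$ squares are tested.

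\emph{Squares near a zero are retained.} Suppose $\nu(4s)\ge1$. By \eqref{eq:count} there is an index $i\in\{0,3,\dots,3\beta-3\}$ with $\nu(R_{i+3})\le2\nu(R_i)$. Apply \eqref{eq:jensen} to $R_{i+1}$ and $R_{i+2}$. The integral is at least $\kappa\nu(R_i)$. The zeros with $|\xi-c|>R_{i+3}$ are far for both radii. The contribution of the others to the two error terms has expected modulus at most $8\log2\cdot\nu(R_i)/M$. By Markov's inequality it exceeds $\kappa\nu(R_i)/2$ with probability at most $48\beta/M<1/2$.

So in each round, with probability at least $1/2$, the exact difference is at least $\kappa/2-2\cdot2^{-30\beta}$, and then the computed one exceeds $\kappa/4$. With $\OO(\beta)$ rounds, a union bound over the complete subdivision shows that, with probability at least $1-\varphi/2$, no square with $\nu(4s)\ge1$ is discarded. Assume this from now on.

\emph{Counting.} The grid of side $\delta$ has a uniformly distributed offset and is invariant under translation by $\ii$. The probability that some zero is within $20\cdot2^{-\beta}$ of one of its lines is at most $80N2^{-\beta}/\delta\le\varphi/2$. Assume that this does not happen. Then every tested square of the last level that touches such a line is discarded. The boundary of each retained square of side $\delta$ is therefore tiled by sides of discarded subsquares. Also, every zero in the strip lies inside a retained square of side $\delta$.

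For a discarded square there is no zero with $|\xi-c|\le4s$, and we can expand
\[
\log F\bigl(e^{2\pi(c+2sv)}\bigr)=\sum_{k\ge0}\tau_kv^k,\qquad
\tau_k=-\frac1k\sum_\xi\Bigl(\frac{2s}{\xi-c}\Bigr)^k\quad(k\ge2).
\]
By \eqref{eq:count}, $|\tau_k|\le2^{\beta-k}$ for $k\ge2$. The real part of the series is $U$. Hence, with $v_j=e^{\ii\theta+2\pi\ii j/M}$,
\begin{equation}\label{eq:dft}
\tau_k=\frac2M\sum_{j=1}^MU(c+2sv_j)\,v_j^{-k}+\OO(2^{\beta-M/2}),\qquad1\le k<M/2,
\end{equation}
because only coefficients with index above $M/2$ are aliased. The square lies in $|v|\le1/2$, so \eqref{eq:dft} gives the increment of $\arg F$ along any side with error $\OO(2^{-2\beta})$. The sum of all these errors is $\OO(N\beta2^{-2\beta})$, which is less than $1$ when $C$ is large. The argument principle, followed by rounding, gives the exact counts. Each tested square costs $\beta^{\OO(1)}$ calls and bit operations.
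\end{proof}

\section{The divide and conquer algorithm}\label{sec:dc}

\subsection{Addition in factored form}
The queries of Algorithm \ref{alg:zeros} are adaptive, so for a sum \eqref{eq:sum} they depend on the weights. The list $Z$ does not, and this allows us to apply Lemma \ref{lem:cancel}.

\begin{lemma}\label{lem:add}
Let $\beta\ge r+\log_2(NW/\eps)$ be an integer. Let the polynomials $G_j$ in \eqref{eq:sum} be given in factored form and have size at most $2^\beta$. In $NW\beta^{\OO(1)}$ bit operations one can compute a factored form which, with probability at least $1-2^{-\beta}$, is a $2^{-\beta}$-approximation of $F$. The probability is over $w$ and the choices of the algorithm.
\end{lemma}
\begin{proof}
We exclude four events, each of probability at most $2^{-\beta-2}$.

By Lemma \ref{lem:size}, outside the first event $F$ has size $2^{\OO(\beta)}$, its degree and its order at $0$ are known, and its leading coefficient is a sum satisfying \eqref{eq:cancel} with a constant $2^{\OO(\beta^2)}$. So $\gamma$ can be computed from the leading coefficients of the $G_j$.

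Run Algorithm \ref{alg:zeros} with accuracy $2^{-\beta}$ and failure probability $2^{-\beta-2}$. Its failure is the second event. Its own precision parameter is $\OO(\beta)$, and its list $Z$ is independent of $w$.

By Theorem \ref{thm:zeros}(i), outside a third event all points of $Z$ are at distance at least $2^{-\OO(\beta)}$ from all logarithmic zeros of the $G_j$. By Lemma \ref{lem:cancel} with $t=2^{-\beta-2}/|Z|$, outside a fourth event
\[
\sum_j\bigl|w^{S_j}G_j(e^{2\pi\zeta})\bigr|\le2^{\OO(\beta^2)}\,\bigl|F(e^{2\pi\zeta})\bigr|\qquad\text{for all }\zeta\in Z.
\]
To answer a query it is therefore enough to evaluate every term with relative error $2^{-\OO(\beta^2)}$ and to add the results. By Lemma \ref{lem:eval} this costs $W\beta^{\OO(1)}$ bit operations per query.
\end{proof}

\subsection{Product schemes}
The following definition isolates what we need from \eqref{eq:transfer}.

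\begin{definition}[Product scheme]\label{def:scheme}
A product scheme is a full binary tree with $n$ leaves and depth $D$, in which every node carries a table of at most $W$ polynomials. The polynomials at the leaves are given and have degree at most one. Every inner node has its own vector $w$, uniform in $[1-\eps,1+\eps]^r$ and independent of the vectors of the other nodes. Each entry of its table is given by a formula
\begin{equation}\label{eq:scheme}
P=\sum_j\pm\,w^{S_j}P'_jP''_j
\end{equation}
with at most $W$ terms and distinct sets $S_j$. Here $P'_j$ and $P''_j$ are entries of the tables of the first and the second child.
\end{definition}

\begin{algorithm}[H]
\caption{Zeros of an entry $P_*$ at the root of a product scheme.}\label{alg:dc}
\begin{algorithmic}
\REQUIRE the scheme and a precision parameter $\beta$
\STATE At the leaves, compute a $2^{-\beta}$-approximation $\widetilde P$ of each nonzero entry $P$.
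\FOR{each inner node, from the bottom up, and each entry \eqref{eq:scheme}}
\STATE Drop the terms with a zero factor. If none is left, set $\widetilde P=0$.
\STATE Otherwise use Lemma \ref{lem:add} to compute a $2^{-\beta}$-approximation $\widetilde P$ of $F=\sum_j\pm\,w^{S_j}\widetilde P'_j\widetilde P''_j$.
\ENDFOR
\STATE If $\widetilde P_*=0$, report this and stop.
\STATE Run Algorithm \ref{alg:zeros} with fresh random choices and $\eps/40<\delta\le\eps/20$, answering its queries with values of $\log|\widetilde P_*|$.
\ENSURE the order of $\widetilde P_*$ at $0$, and $e^{2\pi\xi}$ for each point $\xi$ returned in the last step
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:scheme}
Let $\ell\ge r+D+\log_2(nW/(\eps\varphi))$. Suppose that every nonzero coefficient $c$ at a leaf satisfies $\bigl|\log|c|\bigr|\le2^\ell$. Suppose also that, for $\beta\ge\ell$, each leaf coefficient can be tested for zero and computed with relative error $2^{-\beta}$ in $(W\beta)^{\OO(1)}$ bit operations.

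Then, for a suitable $\beta=\OO(\ell^3)$, Algorithm \ref{alg:dc} takes $n\,(W\ell)^{\OO(1)}$ bit operations. With probability at least $1-\varphi$ it decides correctly whether $P_*=0$ and, if $P_*\ne0$, returns all zeros of $P_*$, with multiplicity, with relative error at most $\eps$.
\end{theorem}
\begin{proof}
We exclude five events, each of probability at most $\varphi/5$. Throughout we use that the vector $w$ of a node is independent of the exact and of the computed tables of its children.

\emph{Sizes.} Apply Lemma \ref{lem:size} with $t=\varphi/(20nW)$ to every exact entry $P$ and to every sum $F$ in the algorithm. Outside the first event all its conclusions hold. By induction, $P$ and $\widetilde P$ then vanish identically together and otherwise have the same degree and the same order at $0$, as long as the additions succeed. The degree is at most the number of leaves under the node.

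If $\sigma_h$ bounds the sizes at height at most $h$, we can take $\sigma_0=2^{\OO(\ell)}$ and $\sigma_{h+1}=10\sigma_h+2^{\OO(\ell)}$. This includes the effect of replacing $F$ by $\widetilde P$. All sizes are therefore at most $L=2^{\OO(\ell)}$, and $L$ does not depend on $\beta$. If $\beta$ exceeds a large multiple of $\ell$, Lemma \ref{lem:add} applies at every node. The second event, that some addition fails, has probability at most $nW2^{-\beta}$.

\emph{Test points.} Let $Z$ be the list of the final run of Algorithm \ref{alg:zeros}, whose parameters are $n$, $L$, $\delta$ and $\varphi/5$. It has $2^{\OO(\ell)}$ points and is independent of all earlier choices. This run requires oracle accuracy $\eta=2^{-\OO(\ell)}$.

By Lemma \ref{lem:cancel}, outside a third event every exact entry satisfies
\begin{equation}\label{eq:truecancel}
\sum_j|w^{S_j}P'_jP''_j|\le K|P|,\qquad K=2^{\OO(\ell^2)},
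\end{equation}
at $z=e^{2\pi\zeta}$ for all $\zeta\in Z$. The computed tables have at most $nW(D+1)$ logarithmic zeros in all. By Theorem \ref{thm:zeros}(i), outside a fourth event these zeros are at distance at least $\rho=2^{-\OO(\ell)}$ from $Z$. None of the numbers $\eta$, $K$, $\rho$ depends on $\beta$.

\emph{Propagation of errors.} Fix $\zeta\in Z$ and evaluate all polynomials at $z=e^{2\pi\zeta}$. Let $\widetilde\xi$ be a computed logarithmic zero and $\xi$ the zero that it approximates. By \eqref{eq:exp},
\[
\frac{z-e^{2\pi\xi}}{z-e^{2\pi\widetilde\xi}}
=1-\frac{e^{2\pi(\xi-\widetilde\xi)}-1}{e^{2\pi(\zeta-\widetilde\xi)}-1}=1+\OO(2^{-\beta}/\rho).
\]
So $|\widetilde P-F|\le e_0|F|$ at inner nodes and $|\widetilde P-P|\le e_0|P|$ at leaves, where $e_0=\OO(n2^{-\beta}/\rho)$.

Suppose that the entries of both children of a node have relative error at most $e$, where $e_0\le e\le1$. Their products have relative error at most $3e$, and \eqref{eq:truecancel} gives $|F-P|\le3Ke|P|$. Hence
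\[
|\widetilde P-P|\le\bigl(3Ke(1+e_0)+e_0\bigr)|P|\le7Ke\,|P|.
\]
At the root the relative error is at most $(7K)^De_0=2^{\OO(\ell^3)-\beta}$. We choose $\beta=\OO(\ell^3)$ so that this is below $\eta/4$, which also justifies the assumption $e\le1$ at every level.

\emph{The final run.} By Lemma \ref{lem:eval} we can compute $\log|\widetilde P_*|$ on $Z$ with error $\eta/2$. The answers are then within $\eta$ of $\log|P_*|$, so they form a valid oracle for the \emph{exact} polynomial $P_*$. Apply Theorem \ref{thm:zeros}(ii) to $P_*$. Outside a fifth event, the run returns its logarithmic zeros within $\eps/20$. Exponentiation and rounding give relative error at most $\eps$. The zeros at the origin are known exactly.

\emph{Cost.} A node above $N$ leaves costs $NW^2\ell^{\OO(1)}$, and these numbers $N$ sum to at most $n(D+1)$. If the resulting time bound is exceeded, which can happen only on an excluded event, the algorithm is stopped.
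\end{proof}

\begin{remark}
The proof never compares the zeros of an intermediate $\widetilde P$ with those of $P$. It compares their values at the test points. This is why multiple and clustered zeros cause no loss of precision from one level to the next.
\end{remark}

\subsection{Eigenvalues of quasiseparable matrices}
We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $A=A^{(1)}\cdots A^{(f)}$ be a product of complex $n\times n$ quasiseparable matrices whose generators consist of $B$-bit floating point numbers. Let $r^l$ and $r^u$ be the sums of their lower and upper orders, $r=r^l+r^u$ and $m=\min\{r^l,r^u\}$. There is a randomized algorithm that takes
\[
n\,(r+f+1)^{\OO(m+f)}\Bigl(B+\log\frac n{\eps\varphi}\Bigr)^{\OO(1)}
\]
bit operations and returns $\widetilde\lambda_1,\dots,\widetilde\lambda_n$ with the following property. With probability at least $1-\varphi$ there is an $\eps$-perturbation $\widehat A$ of $A$, in the sense of Definition \ref{def:pert}, whose eigenvalues can be numbered so that
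\[
|\widetilde\lambda_j-\lambda_j(\widehat A)|\le\eps\,|\lambda_j(\widehat A)|,\qquad j=1,\dots,n.
\]
\end{theorem}
\begin{proof}
Choose all weights independently and uniformly, and let $\widehat A$ be the resulting matrix. If $r=0$, add one unused weight at each position. Bisect $\{1,\dots,n\}$ recursively. As the table of an interval $\{i,\dots,j\}$ take the entries of
\[
T_{i:j}=T_i\,\Delta(w^{(i)})\,T_{i+1}\cdots\Delta(w^{(j-1)})\,T_j.
\]
If the interval is split after $k$, then $T_{i:j}=T_{i:k}\Delta(w^{(k)})T_{k+1:j}$. Each $k$ is the splitting point of exactly one interval. By Theorem \ref{thm:transfer} this is a product scheme of depth $\lceil\log_2n\rceil$, with at most $\binom rm^2\le(r+1)^{2m}$ entries per table, and its root entry is $\det(zI-\widehat A)$.

It remains to check the assumptions on the leaves. Expand the determinants of Theorem \ref{thm:transfer}(ii). The real and imaginary parts of a coefficient become sums of $Q=(r+f+1)^{\OO(m+f)}$ real floating point numbers with $B'=\OO((m+f)B)$ bits. Such a sum is an integer multiple of the least power of two occurring in it. So the logarithm of its modulus, if it is not zero, is at most $2^{\OO(B'+\log Q)}$ in absolute value.

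To compute the sum, sort the terms by decreasing exponent. Start a new group whenever the exponent drops by more than $B'+\beta+\log_2Q+2$, and add each group exactly. If all groups sum to zero, so does the whole. Otherwise the first nonzero group sum approximates the whole with relative error at most $2^{-\beta}$.

Theorem \ref{thm:scheme} now applies with $W=(r+f+1)^{\OO(m+f)}$ and with a parameter $\ell$ that is polynomial in $r$, $f$, $B$ and $\log(n/(\eps\varphi))$.
\end{proof}

\section{Tridiagonal, companion, comrade and totally nonnegative matrices}\label{sec:special}
In the rest of the paper $\ell=B+\log_2(n/(\eps\varphi))$, and all data are $B$-bit floating point numbers.

\subsection{Hessenberg and tridiagonal matrices}
A Hessenberg matrix with subdiagonal entries $s_k$ has lower generators $q_k=s_k$, $a_k=0$, $p_k=1$. Thus $m\le1$, and the cost in Theorem \ref{thm:main} is $n\,(r\ell)^{\OO(1)}$. The input of the dqds algorithm of \cite{Z12} is a unit lower bidiagonal factor and an upper triangular quasiseparable factor. This is the case $f=2$, $m\le1$, and the cost is the same. The perturbation then falls on the parameters $s_k$, $b_k$, $h_k$ of the factors.

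For a tridiagonal matrix we take $g_k=1$, $b_k=0$ and let $h_k$ be the superdiagonal entries. Then $\widehat A$ is tridiagonal, has the diagonal of $A$, and differs from $A$ off the diagonal by relative amounts at most $\eps$.

In every case the theorem yields the forward accuracy that the data determine. Suppose that all $\eps_0$-perturbations move the eigenvalues, suitably matched, by relative amounts at most $\eps$, where $\eps_0\le\eps$. Running the algorithm with $\eps_0$ gives the eigenvalues of $A$ itself with relative error at most $3\eps$, and the cost is polynomial in $\log(1/\eps_0)$.

\subsection{Companion and comrade matrices}
Let $\pi_{-1}=0$, $\pi_0=1$ and
\[
\pi_{k+1}=(z-\alpha_k)\pi_k-\beta_k\pi_{k-1},\qquad P=\pi_n+c_{n-1}\pi_{n-1}+\dots+c_0\pi_0.
\]
The monomial basis is the case $\alpha_k=\beta_k=0$.

\begin{corollary}\label{cor:comrade}
In $n\,\ell^{\OO(1)}$ bit operations one can compute, with probability at least $1-\varphi$, approximations with relative error $\eps$ to all zeros of one polynomial $\widehat P$. This polynomial is obtained from $P$ by multiplying each $c_k$ and each $\beta_k$ by a real number in $[1-\eps,1+\eps]$.
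\end{corollary}
\begin{proof}
The comrade matrix of $P$ \cite[Section 6]{Z12} is tridiagonal, with diagonal $\alpha_{n-1},\dots,\alpha_0$, superdiagonal $\beta_{n-1},\dots,\beta_1$ and unit subdiagonal, except that the row $(c_{n-1},\dots,c_0)$ is subtracted from its first row. Its upper generators are
\[
g_1=[\,1\ \ 1\,],\quad g_k=[\,1\ \ 0\,]\ \ (k>1),\quad
b_k=\begin{bmatrix}0&0\\0&1\end{bmatrix},\quad
h_k=\begin{bmatrix}\beta_{n-k+1}\\-c_{n-k}\end{bmatrix}.
\]
The entry $d_1$ is a difference of two floating point numbers, which does not affect the treatment of the leaves. Apply Theorem \ref{thm:main} with $\eps/(4n)$ in place of $\eps$. A diagonal similarity restores the unit subdiagonal of the perturbed matrix. The result is a comrade matrix in which each $c_k$ and each $\beta_k$ has been multiplied by at most $2n$ weights.
\end{proof}

\subsection{Totally nonnegative matrices}
Here the data determine all eigenvalues to high relative accuracy \cite{DK90,K05}. We include the short argument, which also covers singular factors.

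\begin{corollary}\label{cor:tn}
Let $A$ be a product of a fixed number $f$ of nonnegative $n\times n$ bidiagonal matrices, upper or lower, in any order. With probability at least $1-\varphi$, all eigenvalues and singular values of $A$ can be computed with relative error $\eps$ in $n\,\ell^{\OO(1)}$ bit operations.
\end{corollary}
\begin{proof}
Apply Theorem \ref{thm:main} with $\eta=\eps/(20fn)$ in place of $\eps$. The factors of $\widehat A$ are again nonnegative and bidiagonal. Every minor of a bidiagonal matrix is zero or a product of entries. By the Cauchy--Binet formula, the $j$th compound matrix of $A$ is nonnegative, and that of $\widehat A$ lies entrywise between its multiples by $(1-\eta)^{fn}$ and $(1+\eta)^{fn}$. The same bounds hold for the spectral radii of the two compounds.

A matrix all of whose minors are nonnegative has real eigenvalues $\lambda_1\ge\dots\ge\lambda_n\ge0$ \cite{GK02}, so these spectral radii are the products $\lambda_1\cdots\lambda_j$. Hence $A$ and $\widehat A$ have the same number of zero eigenvalues. Taking quotients of consecutive products shows that their other eigenvalues differ by factors at most $((1+\eta)/(1-\eta))^{fn}$. For singular values, apply this to $A^TA$.
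\end{proof}

\section{Sparse pencils}\label{sec:sparse}
A product scheme need not come from a linear ordering of the indices. Let $H(z)=H_0-zH_1$ be an $n\times n$ pencil, given by its nonzero entries. A \emph{tree decomposition of width $t$} is a tree whose nodes carry sets of at most $t+1$ indices, called bags, with two properties. The bags containing any given index form a nonempty subtree, and whenever $H_{ij}\ne0$ some bag contains both $i$ and $j$.

\begin{theorem}\label{thm:sparse}
Let $H(z)$ be given with a tree decomposition of width $t\ge1$ with $\OO(n)$ bags. There is a randomized algorithm that takes $n\,2^{\OO(t)}\ell^{\OO(1)}$ bit operations and has the following property with probability at least $1-\varphi$. For some real numbers $\theta_{ij}\in[1-\eps,1+\eps]$ with $\theta_{ii}=1$, it decides correctly whether the pencil $[\theta_{ij}H_{ij}(z)]$ is singular and, if it is not, returns all its finite eigenvalues, with multiplicity, with relative error at most $\eps$.
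\end{theorem}
\begin{proof}
Assign each nonzero entry to a bag that contains its two indices. After replacing nodes by paths of copies, we may assume that the tree has $\OO(nt^2)$ nodes of degree at most three, and that each node holds at most one entry.

We split this tree recursively by deleting edges, in the manner of \cite{BH98}. If a piece is joined to the rest by at most three edges, delete an edge that leaves at least a quarter of its nodes on each side. If it is joined by four, delete an edge that leaves two of these four on each side. Both choices are possible in a tree of degree at most three. We obtain a binary tree of pieces, of depth $D=\OO(\log(2nt))$, whose leaves are single nodes.

For a piece $I$, let $I^\circ$ be the set of indices that occur only in its bags, and $\partial I$ the set of indices that occur both in its bags and elsewhere. Then $|\partial I|\le4(t+1)$. We define a matrix $H_I$ supported on $I^\circ\cup\partial I$. For a single node it consists of the entry held there, if any. If $I$ is split into $I'$ and $I''$, put
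\[
H_I=\Theta H_{I'}\Theta'+H_{I''},
\]
where $\Theta$ and $\Theta'$ are diagonal, with fresh independent weights at the indices in $\partial I'$ and ones elsewhere. The weights are uniform within $\eps/(20D)$ of $1$. The table of $I$ consists of the $2^{\OO(t)}$ minors
\[
\det H_I[I^\circ\cup X,\;I^\circ\cup Y],\qquad X,Y\subset\partial I,\quad|X|=|Y|.
\]

The determinant of a sum of two matrices is the signed sum of the products of a minor of the first and the complementary minor of the second. The rows and columns of $H_{I''}$ with indices in $I'^\circ$ vanish, and the same holds with $I'$ and $I''$ exchanged. So every nonzero term is a product of an entry $(X',Y')$ of the table of $I'$ and an entry of the table of $I''$. The pair $(X',Y')$ determines the term, and the term carries the row weights of $X'$ and the column weights of $Y'$. The monomials are therefore distinct, as \eqref{eq:scheme} requires. If the indices of $I'^\circ$ and $I''^\circ$ are listed first, in the same order for rows and columns, the signs depend only on the $\OO(t)$ remaining indices and can be computed from them.

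We have a product scheme with $W=2^{\OO(t)}$ and $r=\OO(t)$. Its leaf polynomials are $0$, $1$ and entries of $H$. Its root entry is the determinant of $H$ with each entry multiplied by at most $2D$ weights. Apply Theorem \ref{thm:scheme}. Finally, dividing each row by the multiplier of its diagonal entry does not change the eigenvalues and gives $\theta_{ii}=1$ and $|\theta_{ij}-1|\le\eps$.
\end{proof}

In particular, for a matrix of fixed bandwidth the guarantee \eqref{eq:goal} holds with entrywise relative perturbations of the off-diagonal entries.

\section*{Conclusion}
For quasiseparable matrices of fixed order, the accuracy that the generators determine can be attained without symmetry or positivity, with high probability and in nearly linear time. For Hessenberg matrices the cost is also polynomial in the order. We do not know whether this remains true when both orders grow, or whether randomness can be avoided. It also remains to reduce the working precision to $\OO(\ell)$ bits, and to find out whether addition in factored form can be made fast enough to compete with dqds in practice.

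\end{document}
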